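\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Pa}{\mathbb{P}_a}
\newcommand{\Ea}{\mathbb{E}_a}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{The Cost Of Generating A Discrete Uniform Distribution\\ From A Stationary Random Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how many flips are needed to generate an exactly uniform value on $n$ elements when the unknown binary source is stationary but possibly dependent. Algorithms are deterministic. Their cost is measured on independent flips with a fixed bias, and constants may depend on that bias. An algorithm that is exact for all stationary Markov sources with positive transition probabilities is still running after $m$ flips with probability at least $(n-1)/(m+n-1)$, so its expected cost is infinite. For each prescribed $m$, an explicit algorithm that is exact for every aperiodic stationary source attains this bound up to a factor $1+o(1)$ as $m/n\to\infty$. A single such algorithm attains it up to a constant factor for all $m$. If exactness is required only for the Markov sources of a known order $k$, and $k$ is at least a sufficiently large multiple of $\log n$, then the optimal expected cost is $\Theta(nk)$. The lower bounds are linear in $n$ whatever the prime factorization of $n$ is.
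\end{abstract}

\section{Background}

Von Neumann \cite{vN} obtained a fair bit from independent flips of a coin with unknown probabilities $a$ of heads and $b=1-a$ of tails. Dijkstra \cite{Dijkstra} used the rotations of a block of $p$ flips to obtain a uniform value on $p$ elements, for $p$ prime. Lei \cite{Lei} showed that this value can be taken to be the rank sum of the heads modulo $p$. Treating $n=\prod_i p_i^{t_i}$ one prime at a time, Lei's algorithm returns a uniform value on $n$ elements after an expected
\begin{equation}\label{eq:lei}
\sum_i \frac{t_ip_i}{1-a^{p_i}-b^{p_i}}\;\le\;\frac{n}{\min(a,b)}
\end{equation}
flips. The left side is linear in $n$ for primes and sublinear for most $n$.

For independent flips, the order of the best possible cost is known. The expected cost is at least $\log n/h$, where $h$ is the entropy of one flip (see, for example, \cite{Gravel}), and $\log n/h+O(\log\log n)$ is attainable \cite{SW}. We look at the hypothesis instead. The proof in the appendix of \cite{Lei} uses only that the law of a block is invariant under a cyclic shift. This suggests asking what can be done, and at what cost, when the source is only known to be invariant under the ordinary shift.

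Earlier exact methods for dependent sources treat Markov chains of a known order $k$. They are due to Samuelson \cite{Samuelson}, Elias \cite{Elias}, Blum \cite{Blum}, Zhou and Bruck \cite{ZB}, and Seroussi and Weinberger \cite{SW}. The last paper is the closest to ours. For a given initial state, it finds the best algorithm among those that stay uniform at every truncation, and it estimates the cost for fixed $k$ as $n\to\infty$. It treats unknown order only with approximately uniform output. All these methods condition on the initial state, and an algorithm that is exact from every initial state has an expected cost exponential in $k$ (Remark~\ref{rem:start}).

In this article, we require exactness on a class of stationary sources and measure the cost when the source is in fact an ordinary biased coin. For the class of all aperiodic stationary sources, we show that exact generation is possible. The least probability of needing more than $m$ flips is
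\[
(1+o(1))\,\frac{n-1}{m}\qquad\text{as } m/n\to\infty .
\]
For stationary Markov sources of order $k$ with positive transition probabilities, we show that the least expected cost is $\Theta(nk)$ once $k$ exceeds a suitable multiple of $\log n$. Thus a memory of logarithmic length already forces a cost at least linear in $n$, and it removes the saving that \eqref{eq:lei} gains from factorization. We know of no earlier lower bound for these classes that grows faster than logarithmically in $n$.

Several ingredients come from elsewhere. Rounding a count on each periodic word is the device used by Kille et al.\ \cite{Kille} to bound the density of sampling schemes. Our block rules are Rokhlin towers built from markers, as in Krieger's marker lemma \cite{Krieger}. The markers come from minimizers \cite{SWA,Roberts}, and excluding periodic windows from such a minimum is familiar from string algorithms \cite{KK}. Recursing on what von Neumann's method discards goes back to Peres \cite{Peres}, whose recursion uses disjoint pairs.

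Section~\ref{sec:vn} fixes the model and revisits von Neumann's method, and Section~\ref{sec:idea} explains the two main ideas informally. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:cascade}, \ref{sec:deadline} and \ref{sec:markov} give the algorithms that match them.

\section{Von Neumann's Method on A Stationary Source}\label{sec:vn}

Throughout, $n\ge2$ and logarithms are natural. A \emph{source} is the law $\mu$ of a sequence of flips $X_1,X_2,\dots\in\{H,T\}$, and $\mu[x]$ is the probability that the sequence begins with the word $x$. An \emph{algorithm} $\cA$ is deterministic and reads the flips in order. It either stops after $\tau$ flips and returns a value $\cA\in\{0,\dots,n-1\}$, or it never stops, and then $\tau=\infty$. It is \emph{fair} for a class of sources if
\[
\mu(\tau<\infty,\ \cA=j)=\frac1n,\qquad 0\le j\le n-1,
\]
for every $\mu$ in the class. We use the following classes.
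\begin{itemize}
\item $\cM_k$ consists of the stationary Markov chains of order $k$ whose transition probabilities are all positive, and $\cM=\bigcup_k\cM_k$.
\item $\cS$ consists of the stationary sources that are \emph{aperiodic}, that is, give probability zero to the periodic sequences.
\end{itemize}
Then $\cM_0\subset\cM_1\subset\dots\subset\cM\subset\cS$. The members of $\cM_0$ are the coins $\Pa$ with $0<a<1$, and we write
\[
b=1-a,\qquad \beta=\min(a,b),\qquad \gamma=\max(a,b),\qquad \theta=a^2+b^2 .
\]
The symbol $C_a$ denotes a constant that depends only on $a$.

Von Neumann's method returns $0$ on $HT$ and $1$ on $TH$, and it moves to the next pair on $HH$ or $TT$. In any word the occurrences of $HT$ and $TH$ alternate. Hence $\mu[HT]=\mu[TH]$ for every stationary $\mu$, and the first round needs no independence. The second round does. For a chain in $\cM_1$ that repeats $H$ with probability $x$ and repeats $T$ with probability $y$,
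\[
\mu[HHHT]+\mu[TTHT]-\mu[HHTH]-\mu[TTTH]=\mu[HT]\,(x-y)(x+y-1),
\]
which is usually not zero.

We name the property that makes the first round work. A \emph{rule} of length $r$ is a map
\[
f:\{H,T\}^r\to\{0,\dots,n-1,*\}.
\]
A \emph{window} of a word is a block of $r$ consecutive letters. It is \emph{rejected} if its value under $f$ is $*$, and \emph{accepted} otherwise. The rule is \emph{balanced} if, in every finite word and for all $j,j'\in\{0,\dots,n-1\}$, the numbers of windows with values $j$ and $j'$ differ by at most one.

\section{Heuristic Explanation for The Two Main Ideas}\label{sec:idea}

The first idea gives the lower bound. Write $L$ flips around a circle and read them forever from a uniformly chosen starting point. This source is a limit of Markov sources, so a fair algorithm returns each value from at most $L/n$ of the starting points. If $L\equiv-1\pmod n$, then at least $n-1$ starting points are left over, and from these the algorithm never stops. Now suppose that a coin produced the circle. The first $L$ letters read are then ordinary coin flips. So on the coin itself, the algorithm is still running after $L$ flips with probability at least $(n-1)/L$.

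The second idea replaces the step of discarding a rejected block and starting again. Imagine starting one copy of the algorithm at every time. A balanced rule settles some of the copies and gives the $n$ values equally often. Each unsettled copy records its next flip, and these records form a thinner sequence. A copy can compute the records of all later copies, since it sees everything that they see. We may therefore apply a balanced rule to the thinner sequence, and repeat. At each level the values are spread evenly over the starting times, and stationarity turns equal frequencies into equal probabilities.

\section{Lower Bounds on The Number of Flips}\label{sec:lower}

A \emph{cyclic word} of length $L$ is an element $c\in\{H,T\}^{\Z_L}$. For $s\in\Z_L$, let $c^{(s)}=(c_s,c_{s+1},\dots)$ be the periodic input read from $s$. Call $c$ \emph{$k$-determined} if
\[
(c_s,\dots,c_{s+k-1})=(c_t,\dots,c_{t+k-1})\quad\Longrightarrow\quad c_{s+k}=c_{t+k}.
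\]
Every cyclic word of length $L\le k$ is $k$-determined. Two lemmas prepare the main lower bound.

\begin{lemma}\label{lem:cycle}
Let $\cA$ be fair for $\cM_k$, where $k\ge1$, and let $c$ be a $k$-determined cyclic word of length $L$. Then $\cA$ never stops on $c^{(s)}$ for at least $L\bmod n$ values of $s\in\Z_L$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $c^{(s)}$ for uniform $s$, and put $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\mathbb{P}_{1/2}$. Let $\mu_\varepsilon$ be the Markov chain of order $k$ that starts with $u\in\{H,T\}^k$ with probability $\nu_\varepsilon[u]$, and emits the letter $y$ after $u$ with probability $\nu_\varepsilon[uy]/\nu_\varepsilon[u]$. These probabilities are positive. The chain is stationary because $\sum_y\nu_\varepsilon[yu]=\nu_\varepsilon[u]$. Thus $\mu_\varepsilon\in\cM_k$.

Let $x$ be a word of length $m\ge k$ with $\nu[x]>0$. Since $c$ is $k$-determined, $\nu[x]=\nu[x_1\cdots x_k]$, and every transition probability along $x$ tends to $1$ as $\varepsilon\to0$. Hence $\mu_\varepsilon[x]\to\nu[x]$, and
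\[
\nu(\tau\le m,\ \cA=j)\le\liminf_{\varepsilon\to0}\mu_\varepsilon(\tau\le m,\ \cA=j)\le\frac1n .
\]
Let $m\to\infty$. The number of $s$ for which $\cA$ returns $j$ on $c^{(s)}$ is an integer not exceeding $L/n$. So $\cA$ stops for at most $n\lfloor L/n\rfloor$ values of $s$.
\end{proof}

\begin{lemma}\label{lem:repeat}
Let $L>k\ge1$, and let the letters of a cyclic word $c$ of length $L$ be independent flips of the coin $\Pa$. The probability that the same word of length $k$ starts at two different positions of $c$ is at most $kL\theta^{k/2}$.
\end{lemma}

\begin{proof}
Put $\eta=\theta^{k/2}$. We may assume $L\eta\le1$. For $s\ne t$, form the graph with edges $\{s+i,t+i\}$, $0\le i<k$, whose vertices are the endpoints of these edges. It has at least $k$ vertices, and it has $2k$ vertices if the cyclic distance between $s$ and $t$ is at least $k$. The words at $s$ and $t$ agree exactly when $c$ is constant on every component. A component has $v\ge2$ vertices and is constant with probability $a^v+b^v\le\theta^{v/2}$, independently of the others.

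So the two words agree with probability at most $\eta$, and at most $\eta^2$ if the distance is at least $k$. Summing over unordered pairs gives at most $(k-1)L\eta+L^2\eta^2/2\le kL\eta$.
\end{proof}

\begin{thm}\label{thm:lower}
For every $n\ge2$ and $0<a<1$, the following hold.

(i) If $\cA$ is fair for $\cM_{n-1}$, then $\tau\ge n$ on every input.

(ii) If $\cA$ is fair for $\cM$, then
\[
\Pa(\tau>m)\ge\frac{n-1}{m+n-1},\qquad m\ge0 .
\]
In particular, $\Ea\tau=\infty$.

(iii) If $\cA$ is fair for $\cM_k$, where $k\ge1$, then
\[
\Ea\tau\ge(n-1)\Bigl(\frac k2\log\frac1{a^2+b^2}-\log(ekn)\Bigr).
\]
\end{thm}

\begin{proof}
For (i), apply Lemma~\ref{lem:cycle} with $L=k=n-1$. Every word of length $n-1$ is the beginning of an input on which $\cA$ never stops.

Now let $\cA$ be fair for $\cM_k$ and fix $m\ge0$. Choose $L\equiv-1\pmod n$ with $m\le L\le m+n-1$, and let $c$ consist of $L$ independent flips of the coin. For each $s$, the first $m$ letters of $c^{(s)}$ are independent flips. Taking expectations in Lemma~\ref{lem:cycle} gives
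\[
L\,\Pa(\tau>m)\ge(n-1)\,\mathbb{P}(c\text{ is $k$-determined})\ge(n-1)(1-kL\theta^{k/2}).
\]
The last step is trivial for $L\le k$ and follows from Lemma~\ref{lem:repeat} for $L>k$. With $M=\theta^{-k/2}/k$, we obtain
\begin{equation}\label{eq:tail}
\Pa(\tau>m)\ge(n-1)\Bigl(\frac1{m+n-1}-\frac1M\Bigr).
\end{equation}
Letting $k\to\infty$ proves (ii).

The bound in (iii) is negative if $M<n-1$. Otherwise, summing the positive terms of \eqref{eq:tail} gives
\[
\Ea\tau\ge(n-1)\int_{n-1}^{M}\Bigl(\frac1y-\frac1M\Bigr)dy\ge(n-1)\Bigl(\log\frac Mn-1\Bigr),
\]
which is (iii).
\end{proof}

\section{Generating Uniform Distribution from Every Aperiodic Stationary Source}\label{sec:cascade}

Algorithm~\ref{alg:cascade} carries out the second idea of Section~\ref{sec:idea}. It keeps a word $Z^i$ for each level $i\ge0$. Every flip is appended to $Z^0$. Whenever a rejected window of $Z^i$ is completed, the next flip is appended to $Z^{i+1}$.

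\begin{algorithm}[ht]
\caption{$\cC(f_0,f_1,\dots)$: The Cascade}\label{alg:cascade}
\textbf{Input:} Balanced rules $f_0,f_1,\dots$ of lengths $r_0,r_1,\dots$, and a sequence of flips\\
\textbf{Output:} Integer in $\{0,\dots,n-1\}$
\begin{algorithmic}[1]
\State Let $Z^0,Z^1,\dots$ be empty words, and set $F=\{0\}$
\State Read one flip and append it to $Z^i$ for every $i\in F$
\State If some $i\in F$ has $|Z^i|=r_i$ and $f_i(Z^i)\ne*$, \Return $f_i(Z^i)$
\State Replace $F$ by $\{0\}\cup\{i+1: i\in F,\ |Z^i|\ge r_i,\ f_i\text{ rejects the last window of }Z^i\}$
\State Go to step 2
\end{algorithmic}
\end{algorithm}

For example, use von Neumann's rule at every level, with input $HHTTH\cdots$. The windows $HH$ and $TT$ of $Z^0$ are rejected, so the third and fifth flips are appended to $Z^1$. Then $Z^1=TH$, and the cascade returns $1$.

In the analysis, we let the words $Z^i$ keep growing after the value is returned. Let $s^i_1<s^i_2<\cdots$ be the times of the letters of $Z^i$, with $s^i_u=\infty$ if there is no $u$-th letter. Window $u$ of $Z^i$ is the window that begins with letter $u$.

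The cascade \emph{passes} level $i$ if the first window of $Z^i$ exists and is rejected. It \emph{reaches} level $i$ if it passes levels $0,\dots,i-1$. In that case we say that the flips at times $s^i_1,s^i_1+1,\dots,s^i_{r_i}$ are \emph{read at level $i$}, and we let $D_i\le\infty$ be their number. Otherwise $D_i=0$. The word $Z^{i+1}$ stays empty until the first window of $Z^i$ is complete. So the cascade stops at the lowest level whose first window is accepted, and $\tau=\sum_iD_i$.

Given an input, the \emph{run from $t$} is the cascade applied to $X_t,X_{t+1},\dots$, with the flips keeping their original time indices. The symbols $Z^i$ and $s^i_u$ always refer to the run from $1$.

\begin{lemma}\label{lem:restart}
Fix an input and a level $i$.

(i) The times of the level-$i$ letters of any run form a final segment, possibly empty, of the times of the letters of $Z^i$.

(ii) Map each run that reaches level $i$ to its first level-$i$ letter. This is a bijection from these runs to the letters of $Z^i$.
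\end{lemma}

\begin{proof}
Both claims are clear for $i=0$. Assume them for $i$, and let $u_1<u_2<\cdots$ be the indices of the rejected windows of $Z^i$. Letter $v$ of $Z^{i+1}$ is the flip that follows the completion of window $u_v$.

A run with no level-$i$ letters has none at level $i+1$. A run whose level-$i$ word begins with letter $u$ of $Z^i$ sees exactly the windows $u,u+1,\dots$. Its level-$(i+1)$ word therefore consists of the letters $v$ of $Z^{i+1}$ with $u_v\ge u$. This proves (i). Such a run passes level $i$ exactly when $u=u_v$ for some $v$, and then its level-$(i+1)$ word begins with letter $v$. This proves (ii).
\end{proof}

Part (ii) of the next lemma is a counting form of Kac's recurrence formula \cite{Kac}.

\begin{lemma}\label{lem:fair}
For every stationary source $\mu$ and every level $i$, the following hold.

(i) The probability that the cascade stops at level $i$ and returns $j$ does not depend on $j$.

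(ii) $\E_\mu D_i\le r_i$. In particular, $D_i<\infty$ almost surely.
\end{lemma}

\begin{proof}
Let $A_j$ be the event in (i). Count the runs that stop at level $i$ by time $N$ and return $j$. By Lemma~\ref{lem:restart}, they correspond to the windows of value $j$ in the part of $Z^i$ received by time $N$. Since $f_i$ is balanced, the counts for $j$ and $j'$ differ by at most one. By stationarity, the expected count is $\sum_{m=1}^N\mu(A_j,\ \tau\le m)$. Dividing by $N$ and letting $N\to\infty$ gives $\mu(A_j)=\mu(A_{j'})$.

The runs that read flip $N$ at level $i$ correspond to the indices $u$ with $s^i_u\le N\le s^i_{u+r_i-1}$. There are at most $r_i$ such indices. Taking expectations gives
\[
\sum_{m=1}^N\mu(\text{flip $m$ is read at level $i$})\le r_i ,
\]
and (ii) follows as $N\to\infty$.
\end{proof}

We build balanced rules from markers. Suppose that certain positions $t$ of each sequence $z\in\{H,T\}^{\Z}$ are declared \emph{markers}, by one fixed test on $d$ consecutive letters at a fixed offset from $t$. Suppose also that distinct markers are always at distance at least $n$. Give position $t$ the value $j\in\{0,\dots,n-1\}$ if $t-j$ is a marker, and the value $*$ if there is no such $j$. This value depends on $d+n-1$ consecutive letters, so it defines a rule of that length. Along any word, the values other than $*$ follow the cyclic order $0,1,\dots,n-1,0,\dots$. Hence the rule is balanced.

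\begin{lemma}\label{lem:g}
There is a balanced rule $g$ of length $r=5n-3$ with the following properties.

(i) For every coin $\Pa$, the probability $\rho$ that $g$ rejects a window satisfies $0<\rho\le1-\beta/4$.

(ii) There are integers $1\le u<v\le K$, depending only on $n$, such that $z_u=z_v$ for every word $z_1\cdots z_K$ whose windows are all rejected by $g$.
\end{lemma}

\begin{proof}
A word has \emph{period} $q$ if any two of its letters at distance $q$ agree. Give position $t$ the label $z_t\cdots z_{t+2n-1}$, and order labels lexicographically. Call $t$ a \emph{candidate} if its label has no period in $\{1,\dots,n-1\}$. Two candidates at distance less than $n$ have different labels. Declare a candidate to be a marker if its label is smaller than that of every other candidate at distance less than $n$. This test uses $4n-2$ letters, and markers are at least $n$ apart. Let $g$ be the resulting rule.

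We need one fact about periods. Let $x$ be a word of length $2n-1$ with period $q<n$, and suppose that its extension $xy$ by one letter has period $q'<n$. Then
\[
y=x_{2n-q'}=x_{2n-q'-q}=x_{2n-q},
\]
so $xy$ also has period $q$. This has two consequences. First, at most one of the two extensions of any word of length $2n-1$ has a period less than $n$. Second, the labels of consecutive non-candidates together cover a word with a single period less than $n$.

For (i), repeat $4n$ independent flips periodically. By the first consequence, position $0$ is a candidate with probability at least $\beta$. In that case a candidate with the smallest label is a marker. So the expected number of markers per period is at least $\beta$. The marker test sees only $4n-2$ letters, which are independent. Hence, for the coin, a given position is a marker with probability at least $\beta/(4n)$, and $1-\rho\ge\beta/4$. A constant window is rejected, so $\rho>0$.

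For (ii), start at any candidate. As long as it is not a marker, move to a candidate with a smaller label at distance less than $n$. There are $4^n$ labels, so every candidate lies within distance $n4^n$ of a marker. Put
\[
u=r+n4^n,\qquad v=u+n!,\qquad K=v+n4^n+r ,
\]
and extend $z_1\cdots z_K$ arbitrarily to a two-sided sequence. A candidate in $[u,v]$ would give a marker in $[r,K-r]$, and hence an accepted window inside $z_1\cdots z_K$. So there is no candidate in $[u,v]$. By the second consequence, $z_u\cdots z_v$ has a period less than $n$. This period divides $v-u$, so $z_u=z_v$.
\end{proof}

\begin{thm}\label{thm:cascade}
Let $g$ be the rule of Lemma~\ref{lem:g}.

(i) For every balanced rule $f$, the cascade $\cC(f,g,g,\dots)$ is fair for $\cS$.

(ii) For every $0<a<1$, the cascade $\cC(g,g,\dots)$ satisfies
\[
\Pa(\tau>m)\le C_a\,\frac nm,\qquad m\ge1 .
\]
\end{thm}

\begin{proof}
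To prove (i), fix $\mu\in\cS$. Let $\pi_i$ be the probability of reaching level $i$, and let $\pi=\lim_i\pi_i$. By Lemma~\ref{lem:fair}, it suffices to show that $\pi=0$.

Let $V_i=\{s^i_w-i: s^i_w<\infty\}$. An integer $y$ belongs to $V_{i+1}$ exactly when $y\in V_i$ and a rejected window of $Z^i$ ends at time $y+i$. Thus $\{1,2,\dots\}=V_0\supset V_1\supset\cdots$. By Lemma~\ref{lem:restart}(ii) and stationarity,
\begin{equation}\label{eq:density}
\frac1N\,\E_\mu\bigl|V_i\cap[1,N]\bigr|=\frac1N\sum_{m=1}^{N+i}\mu(\text{level $i$ is reached and }s^i_1\le m)\longrightarrow\pi_i .
\end{equation}

Take $u,v,K$ from Lemma~\ref{lem:g}, and fix integers $i,\ell,R\ge1$. Consider the tuples $y_1<\dots<y_K$ of consecutive elements of $V_i\cap[1,N]$. There are at least $|V_i\cap[1,N]|-K$ of them. Discard those with an element outside $V_{i+\ell}$, of which there are at most $K|(V_i\setminus V_{i+\ell})\cap[1,N]|$. Also discard those with $y_K-y_1>R$. There are at most $KN/R$ of these, since the spans of all the tuples add up to at most $KN$.

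Take a remaining tuple and a level $h$ with $i\le h<i+\ell$. The elements of the tuple are consecutive in $V_h$, so $X_{y_1+h}\cdots X_{y_K+h}$ is a block of $Z^h$. They all lie in $V_{h+1}$, so every window of this block is rejected by $g$. Lemma~\ref{lem:g}(ii) gives $X_{y_u+h}=X_{y_v+h}$. Hence the $\ell$ flips starting at time $y_u+i$ are repeated at a distance between $1$ and $R$.

Different tuples have different $y_u$. Taking expectations, dividing by $N$ and using \eqref{eq:density}, we get
\[
\pi_i-K(\pi_i-\pi)-\frac KR\le\sum_{d=1}^R\mu(X_t=X_{t+d}\text{ for all }1\le t\le\ell).
\]
The right side tends to $0$ as $\ell\to\infty$, because $\mu$ is aperiodic. Now let $R\to\infty$ and then $i\to\infty$. This gives $\pi=0$.

To prove (ii), note that the flips before time $s$ determine whether $X_s$ is appended to $Z^i$. It follows by induction on $i$, using $\rho>0$, that $Z^i$ is almost surely infinite under $\Pa$, and that its letters $w,w+1,\dots$ are independent coin flips, independent also of the history before time $s^i_w$. In particular,
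\begin{equation}\label{eq:reach}
\Pa(\text{level $i$ is reached})=\rho^i .
\end{equation}

We first bound the mean of the stopping time $\sigma_i=s^i_r$. Fix $N$, and let $N_h$ be the length of $Z^h$ at time $\min(\sigma_i,N)$. Let $\xi_w$ be the indicator that window $w$ of $Z^h$ is rejected. The event $\{w\le N_h\}$ is determined by the history before time $s^h_w$, so it is independent of $\xi_w$. Each rejected window with $w\le N_h-r$ has produced a letter of $Z^{h+1}$ by time $\min(\sigma_i,N)$. Therefore
\[
\Ea N_{h+1}\ge\Ea\sum_{w\le N_h}\xi_w-r=\rho\,\Ea N_h-r .
\]
Since $N_0=\min(\sigma_i,N)$ and $N_i\le r$, iteration gives $r\ge\rho^i\,\Ea\min(\sigma_i,N)-r/(1-\rho)$. Hence
\[
\Ea\sigma_i\le A\rho^{-i},\qquad\text{where } A=\frac{2r}{1-\rho}\le\frac{40n}{\beta}.
\]

Next we pass to second moments. Let $S$ be a finite stopping time, and let $\sigma_i'$ be the number of flips that the run from $S+1$ takes to collect $r$ letters at level $i$. Then $\sigma_i'$ has the law of $\sigma_i$ and is independent of the first $S$ flips. By Lemma~\ref{lem:restart}(i), $\sigma_i\le S+\sigma_i'$.

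Taking $S=m$ gives $\Ea(\sigma_i-m)_+\le\Pa(\sigma_i>m)\,\Ea\sigma_i$, and summing over $m\ge0$ gives $\Ea\sigma_i^2\le2(\Ea\sigma_i)^2$. Now take $S=\sigma_{i-1}$, with $\sigma_{-1}=0$. Whether level $i$ is reached is known at time $S$, and if it is reached then $D_i=\sigma_i-S\le\sigma_i'$. By \eqref{eq:reach},
\[
\Ea D_i^2\le\rho^i\,\Ea\sigma_i^2\le2A^2\rho^{-i}.
\]

We may assume $m>A$. Let $I\ge1$ be the least integer with $\rho^I\le A/m$. By the inequalities of Markov and Minkowski,
\[
\Pa(\tau>m)\le\rho^I+\frac1{m^2}\Bigl(\sum_{i<I}\sqrt2\,A\rho^{-i/2}\Bigr)^2
\le\frac Am\Bigl(1+\frac2{(1-\sqrt\rho)^2}\Bigr).
\]
Since $1-\sqrt\rho\ge\beta/8$, this proves (ii).
\end{proof}

Aperiodicity cannot simply be dropped. Under the uniform law on the shifts of a sequence of least period $L$, every probability is a multiple of $1/L$. So no algorithm is fair for this source unless $n$ divides $L$.

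\section{Generating Uniform Distribution before A Deadline}\label{sec:deadline}

We now show that the constant $n-1$ in Theorem~\ref{thm:lower}(ii) is the right one. We need a balanced rule that rejects only about $n-1$ windows of a typical cyclic word of length $L\equiv-1\pmod n$.

An \emph{anchor} of length $d$ assigns an integer $\alpha(t)$ to each position $t$ of a two-sided sequence $z$, in such a way that $\alpha(t)-t$ is a fixed function of $z_t,\dots,z_{t+d-1}$. Put
\[
\Delta_t=\bigl(\alpha(t+1)-\alpha(t)\bigr)\bmod n\in\{0,\dots,n-1\}.
\]

\begin{lemma}\label{lem:anchor}
An anchor of length $d$ gives a balanced rule of length $d+2n-2$ whose rejection probability under each coin $\Pa$ is at most $\Ea\Delta_0$.
\end{lemma}

\begin{proof}
Let $\phi(t)=(t-\alpha(t))\bmod n$, and call $t$ a \emph{zero} if $\phi(t)=0$. Declare a zero $t$ to be a marker if none of $t+1,\dots,t+n-1$ is a zero. This test uses $d+n-1$ letters, so it gives a balanced rule of length $d+2n-2$.

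The integer $\phi(t)+1-\Delta_t$ is at most $n$ and is congruent to $\phi(t+1)$. So it is at most $\phi(t+1)$ unless $t+1$ is a zero. Summing over $t$, we find that if there is no zero strictly between $y$ and $y'$, then
\begin{equation}\label{eq:gap}
y'-y\le n+\sum_{y\le t<y'}\Delta_t .
\end{equation}

Let $y<y'$ be consecutive zeros. We claim that at most $\sum_{y\le t<y'}\Delta_t$ positions of $[y,y')$ have the value $*$. If $y'-y\ge n$, then $y$ is a marker, and the claim follows from \eqref{eq:gap}. If $y'-y<n$, then the sum is nonnegative and congruent to $y'-y$ modulo $n$, so it is at least $y'-y$.

Cut $[1,N]$ at the zeros, and use \eqref{eq:gap} on the end pieces. At most $2n+\sum_{t=1}^N\Delta_t$ positions of $[1,N]$ have the value $*$. Take expectations, divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{thm}\label{thm:deadline}
(i) For all $n\ge2$ and $m>3n$, there is an algorithm, depending only on $n$ and $m$, that is fair for $\cS$ and satisfies
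\[
\Pa(\tau>m)\le\frac{n-1}{m-3n}\Bigl(1+\frac{C_a}{\sqrt{m-3n}}\Bigr)\qquad\text{for every }0<a<1 .
\]

(ii) For fixed $a$, the infimum of $\Pa(\tau>m)$ over the algorithms that are fair for $\cS$ is $(1+o(1))(n-1)/m$ as $m/n\to\infty$, uniformly in $n$. The same holds with $\cM$ in place of $\cS$.
\end{thm}

\begin{proof}
Part (ii) follows from (i) and Theorem~\ref{thm:lower}(ii). For (i), choose $L\equiv-1\pmod n$ with $m-3n<L\le m-2n$, and put
\[
\ell=\lceil\log^2L\rceil,\qquad\lambda=2\ell^3,\qquad e_j=2\ell j^2+j\quad(0\le j<\ell).
\]
If $L\le2\lambda$, which happens only for bounded $L$, use $\cC(g,g,\dots)$.

Otherwise, give position $t$ the label $U_t=(z_{t+e_0},\dots,z_{t+e_{\ell-1}})$, and order labels lexicographically. Let $\alpha(t)$ be the leftmost position of $[t,t+L-\lambda)$ with the smallest label. Since $0\le e_j<\lambda$, this is an anchor of length $L-1$. Lemma~\ref{lem:anchor} gives a balanced rule $f$ of length at most $m$. We use $\cC(f,g,g,\dots)$. It is fair for $\cS$ by Theorem~\ref{thm:cascade}(i), and $\Pa(\tau>m)\le\Ea\Delta_0$.

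By enlarging $C_a$, we may assume that $L$ exceeds any given function of $a$. The variable $\Delta_0$ depends on $L$ consecutive letters. So its mean does not change if $z$ consists of $L$ independent flips repeated periodically. For such a $z$,
\[
L\,\Ea\Delta_0=\E\,\Sigma,\qquad\text{where }\Sigma=\sum_{t\in\Z_L}\Delta_t .
\]

We always have $\Sigma\le L(n-1)$. Suppose that the $L$ labels are distinct, and let $P$ be a position of the smallest. Then $\alpha(t)=P$ for $P-L+\lambda<t\le P$, so $\Sigma\le(\lambda+1)(n-1)$.

Suppose also that the position $Q\in(P,P+L)$ of the second smallest label is at cyclic distance at least $\lambda$ from $P$. Then $\alpha(t)=Q$ for $P<t\le P+\lambda$. Over one period, $\alpha$ therefore makes just two jumps, of sizes $Q-P$ and $P+L-Q$. The sum of their residues lies in $[0,2n-2]$ and is congruent to $-1$ modulo $n$. Thus $\Sigma=n-1$ exactly.

Let $p_1$ be the probability that two labels coincide. Let $p_2$ be the probability that the labels are distinct and the two smallest are at cyclic distance less than $\lambda$. We have shown that
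\begin{equation}\label{eq:sigma}
\E\,\Sigma\le(n-1)(1+Lp_1+\lambda p_2).
\end{equation}

For $i\ne j$, the difference $e_i-e_j=2\ell(i^2-j^2)+(i-j)$ determines $i-j$ and $i^2-j^2$, and hence determines $(i,j)$. Since $L>2\lambda$, these differences are also distinct modulo $L$. So the labels at two different positions of $\Z_L$ share at most one flip. This gives $p_1\le L^2\gamma^{\ell-1}$. It also shows that, for any set $B$ of labels with $q=\mathbb{P}(U_0\in B)$,
\[
\mathbb{P}(U_t\in B,\ U_{t'}\in B)\le q^2/\beta\qquad(t\ne t'\text{ in }\Z_L).
\]

Each label has probability at most $\gamma^\ell$. For large $L$ we can therefore take $B$ to be an initial segment of the order with $\lambda\ell/L\le q\le2\lambda\ell/L$. On the event defining $p_2$, either two positions at distance less than $\lambda$ have labels in $B$, or fewer than two positions have labels in $B$.

The first alternative has probability at most $L\lambda q^2/\beta$. For the second, the labels at $0,\lambda,\dots,(\lfloor L/\lambda\rfloor-1)\lambda$ are independent. Split them into two groups, each of size at least $L/(3\lambda)$. Each group misses $B$ with probability at most $e^{-\ell/3}$. Hence
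\[
p_2\le\frac{4\lambda^3\ell^2}{\beta L}+2e^{-\ell/3}.
\]
Since $\ell\ge\log^2L$ and $\lambda=O(\log^6L)$, we get $Lp_1+\lambda p_2\le C_a/\sqrt L$. Together with \eqref{eq:sigma} and $L>m-3n$, this proves (i).
\end{proof}

\section{Generating Uniform Distribution from A Markov Source of Known Order}\label{sec:markov}

When the order $k$ is known, the cascade can be cut off. In the rare event that it has not stopped by then, we use Samuelson's observation \cite{Samuelson} that the flips following a fixed state are independent, and we pass those flips to Lei's algorithm.

\begin{algorithm}[ht]
\caption{$\cB(k,I)$: The Truncated Cascade}\label{alg:markov}
\textbf{Input:} Integers $k,I\ge1$, and a sequence of flips\\
\textbf{Output:} Integer in $\{0,\dots,n-1\}$
\begin{algorithmic}[1]
\State Run $\cC(g,g,\dots)$ until it stops or passes level $I-1$. If it stops, \Return its value
\State Read new flips until $k$ consecutive new flips agree. Call the resulting word $w\in\{H^k,T^k\}$
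\State Starting with this occurrence of $w$, and allowing overlaps, feed each flip that immediately follows an occurrence of $w$ to the algorithm of \cite{Lei} for $n$ elements, and \Return its value
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:markov}
For all $n\ge2$ and $k,I\ge1$, the algorithm $\cB(k,I)$ is fair for $\cM_k$. Moreover, the following hold.

(i) For every $0<a<1$, the algorithm $\cB(k,6k)$ satisfies $\Ea\tau\le30nk+3n/\beta^2$.

(ii) For every $0<a<1$ there is a constant $K_a$ such that, whenever $k\ge K_a\log n$, the infimum of $\Ea\tau$ over the algorithms that are fair for $\cM_k$ is $\Theta(nk)$. The implied constants depend only on $a$.

(iii) For every $n$ and $0<\delta\le1/2$ there is an integer $C=C(n,\delta)$ such that $\cB(k,Ck)$ satisfies $\E_\mu\tau=O(k)$ for all $\mu\in\cM_k$ whose transition probabilities are at least $\delta$. The implied constant depends only on $n$ and $\delta$.
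\end{thm}

\begin{proof}
Let $\mu\in\cM_k$. By Lemma~\ref{lem:fair}, step 1 ends almost surely and returns each value with the same probability. Its expected cost is at most $Ir$. If step 2 is entered, it ends almost surely. Given the history up to that point, the excursions of the chain between successive occurrences of $w$ are finite, independent and identically distributed. Their first letters are independent flips of a coin with bias in $(0,1)$. So step 3 returns a uniform value, and $\cB(k,I)$ is fair.

For (i), step 1 costs at most $6kr\le30nk$ flips on average. By \eqref{eq:reach}, step 2 is entered with probability
\[
\rho^{6k}\le e^{-3\beta k/2}\le4^{-\beta k}\le\gamma^k .
\]
The last inequality holds because $4^{-\beta}\le1-\beta$ on $[0,1/2]$, by convexity.

Condition on entering step 2, and let $W$ be its duration. The mean waiting time for a run of $k$ copies of the more likely letter is $\sum_{j=1}^k\gamma^{-j}$, so $\Ea W\le\gamma^{-k}/\beta$. A given word $w$ is selected only if it begins at one of the first $W$ new flips. The event $\{W\ge s\}$ is independent of the new flips from the $s$-th on. So $w$ is selected with probability at most $\Pa[w]\,\Ea W$.

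Given $w$, an excursion has mean length $1/\Pa[w]$. By \eqref{eq:lei} and Wald's identity, step 3 then costs at most $n/(\beta\,\Pa[w])$ flips on average. Summing over the two choices of $w$, the expected cost of steps 2 and 3 is at most
\[
\Bigl(1+\frac{2n}{\beta}\Bigr)\Ea W\le\frac{3n}{\beta^2}\,\gamma^{-k}.
\]
Multiplying by $\gamma^k$ proves (i).

For (ii), choose $K_a$ so that $k\ge K_a\log n$ implies $\log(ekn)\le\frac k4\log(1/\theta)$ for all $n\ge2$. Theorem~\ref{thm:lower}(iii) then gives $\Ea\tau\ge\frac14(n-1)k\log(1/\theta)$ for every fair algorithm, and (i) gives the upper bound.

For (iii), each flip takes either value with conditional probability at least $\delta$, given the earlier flips. This includes the first $k$ flips, by stationarity. Since $g$ accepts some word of length $r$, a level that is reached is passed with conditional probability at most $1-\delta^r$. Step 2 and each excursion have mean length at most $k\delta^{-k}$, and step 3 uses at most $n/\delta$ excursions on average. Therefore
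\[
\E_\mu\tau\le Ir+(1-\delta^r)^I\Bigl(1+\frac n\delta\Bigr)k\delta^{-k}.
\]
It suffices to take $C=\lceil\delta^{-r}\log(1/\delta)\rceil$.
\end{proof}

\begin{rem}\label{rem:start}
Stationarity is what makes a cost linear in $k$ possible. Suppose that an algorithm is fair for all chains of order $k$ with positive transition probabilities, whatever the law of the first $k$ flips. It cannot stop on a word in which no block of length $k$ is repeated, since some such chain gives that word probability greater than $1/2$. By Lemma~\ref{lem:repeat}, $\Pa(\tau>m)\ge1-km\theta^{k/2}$, and so
\[
\Ea\tau\ge\frac{\theta^{-k/2}}{2k}.
\]
For fixed $n$ and $a$, Theorem~\ref{thm:markov} is therefore an exponential improvement in $k$ over every method that is exact from all initial states.
\end{rem}

\begin{rem}
The constant $n-1$ is attained in Theorem~\ref{thm:deadline} by an algorithm that depends on the deadline $m$. We have not determined the best constant that one algorithm can attain for all large $m$ at once, nor the best constant in Theorem~\ref{thm:markov}(ii).
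\end{rem}

\end{document}
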